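\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\Prob}{Prob}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\thispagestyle{empty}

\noindent{\large\bf A short proof of the deviation and hole estimates for\\
Gaussian random SU(2) polynomials}

\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract}\par
Zrebiec proved that a Gaussian random SU(2) polynomial of large degree $N$ has
probability at most $e^{-AN^2}$ of having a number of zeros in the disk of radius
$r$ that differs from the mean by $\Delta N$ or more. He also proved that the
probability of no zeros there lies between $e^{-c_2N^2}$ and $e^{-c_1N^2}$. We
derive the upper bounds from two short lemmas on the geometric mean of the
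polynomial over a circle, and obtain $A=\Delta^3/64$ for all $r>0$ and
$N\ge 256/\Delta^3$. For fixed $r$, the argument also determines the logarithm of
the probability of any prescribed number of zeros, up to an error $O(N\log N)$.

\section{Introduction and Notation}

This paper gives a short, self-contained proof of the theorems of Zrebiec
\cite{Zr} on the number of zeros of a random SU(2) polynomial in a disk, and on the
probability of a hole, meaning that the disk contains no zero.

By Jensen's formula, the main task is to show that the average of $\log|\psi|$ over
a circle is very unlikely to be small, where $\psi$ is the random polynomial. In
\cite{Zr} this is done by the method of Sodin and Tsirelson \cite{ST}. One
estimates the maximum of $|\psi|$, uses invariance to find many points where
$|\psi|$ is large, bounds the $L^1$ norm of $\log|\psi|$, and then passes from the
points to the circle with the Poisson kernel. Shiffman, Zelditch and Zrebiec
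\cite{SZZ} extended this scheme to K\"ahler manifolds. Zeitouni and Zelditch
\cite{ZZ} obtained a full large deviation principle by another route, through the
joint density of the zeros and potential theory.

The work closest to ours is on sharp hole estimates. Nishry \cite{Ni} introduced
the use of the covariance determinant of the values at the vertices of a regular
polygon, and Zhu \cite{Zh} adapted this to find the exact decay constant for SU(2)
polynomials. Buckley, Nishry, Peled and Sodin \cite{BNPS} estimated negative
moments of the product of those values. These arguments include a discretization
step, in which the integral over the circle is replaced, outside an exceptional
event, by a sum over points on a smaller circle.

We borrow the polygon, the determinant and the negative moments from
\cite{Ni,BNPS}, and make two simplifications. First, the integral over the circle
is exactly the mean of the polygon averages over all rotations, so convexity
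removes the need to discretize (Lemma \ref{second}). Second, one choice of
comparison radius in Jensen's formula handles holes, deficits and excesses of zeros
together (Lemma \ref{first}). None of the four steps of the Sodin--Tsirelson method
listed above is then needed.

For $N\ge1$, the Gaussian random SU(2) polynomial of degree $N$ is
\[
\psi(z)=\sum_{j=0}^N\alpha_j\sqrt{\binom Nj}\,z^j ,
\]
where the $\alpha_j$ are independent standard complex Gaussians, with density
$\pi^{-1}e^{-|z|^2}$. Given $r>0$, let $\Xi$ be the number of zeros of $\psi$ in
$\{|z|<r\}$, counted with multiplicity, and put
\[
p=\frac{r^2}{1+r^2}.
\]
The first result is the deviation theorem of \cite{Zr}, with explicit constants.

\begin{theorem}\label{deviation}
For all $\Delta>0$, $r>0$ and $N\ge1$,
\begin{equation}\label{explicit}
\Prob\big(|\Xi-pN|\ge\Delta N\big)\le\exp\Big(4N-\frac{\Delta^3N^2}{32}\Big).
\end{equation}
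In particular this probability is at most $e^{-\Delta^3N^2/64}$ when
$N\ge256/\Delta^3$. Moreover there is $A_{\Delta,r}>0$ such that it is at most
$e^{-A_{\Delta,r}N^2}$ for every $N$ for which some $m\in\{0,\dots,N\}$ satisfies
$|m-pN|<\Delta N$.
\end{theorem}

The last condition holds for all $N>1/(2\Delta)$. It is not written in \cite{Zr},
but it is necessary, because the event is certain when it fails (for instance if
$N=r=1$ and $\Delta=\frac12$). The second result is the hole theorem of \cite{Zr}.

\begin{theorem}\label{hole}
For every $r>0$ there are $c_{1,r},c_{2,r}>0$ such that for all $N\ge1$,
\[
e^{-c_{2,r}N^2}\le\Prob(\Xi=0)\le e^{-c_{1,r}N^2}.
\]
\end{theorem}

Both proofs are complete by the end of Section \ref{main}. Section \ref{general}
shows that the same lemmas give the exact rate of decay.

We write $\alpha=(\alpha_0,\dots,\alpha_N)$, denote its Euclidean norm by
$\|\alpha\|$, and discard the null event $\alpha=0$. For $s>0$ let
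\[
M(s)=\exp\int_0^{2\pi}\log|\psi(se^{i\theta})|\,\frac{d\theta}{2\pi},
\qquad w_j(s)=\sqrt{\binom Nj}\,s^j,\qquad w_j=w_j(r).
\]
The weights satisfy
\begin{equation}\label{ratio}
\frac{w_{j+1}(s)^2}{w_j(s)^2}=\frac{N-j}{j+1}\,s^2,\qquad 0\le j<N.
\end{equation}

\section{Unitary Invariance and Gaussian Estimates}

The density of a vector of independent standard complex Gaussians depends only on
its norm. Its law is therefore preserved by unitary matrices, and its norm is
independent of its direction. We also need three elementary bounds.

\begin{proposition}\label{gauss}
Let $g$ be a standard complex Gaussian.
\begin{enumerate}
\item[(i)] $\Prob(|g|>1)=e^{-1}$, and $\Prob(|g|\le\lambda)\ge\lambda^2/2$ for
$0\le\lambda\le1$.
\item[(ii)] $\E|g+a|^{-q}\le C_q:=1+\frac2{2-q}$ for all $a\in\C$ and $0<q<2$.
\item[(iii)] $\Prob(\|\alpha\|\le2\sqrt N)\ge\frac12$.
\end{enumerate}
\end{proposition}

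\begin{proof}
Part (i) follows from $\Prob(|g|>\lambda)=e^{-\lambda^2}$. The density of $g+a$ is
at most $1/\pi$, so the expectation in (ii) is at most
$1+2\int_0^1t^{1-q}\,dt=C_q$. Part (iii) is Markov's inequality, as
$\E\|\alpha\|^2=N+1\le2N$.
\end{proof}

\section{The geometric mean of a polynomial with $m$ zeros in the disk}

The first key lemma is deterministic. It says that if there are $m$ zeros in the
disk, then $M(r)$ is controlled by the $m$th weight, however large the other
weights are.

\begin{lemma}\label{first}
If $\Xi=m$, then $M(r)\le\|\alpha\|\,w_m$.
\end{lemma}

\begin{proof}
Factor $\psi(z)=c\prod_i(z-z_i)$. Jensen's formula reads
$M(s)=|c|\prod_i\max(s,|z_i|)$. Bound the maximum below by $s$ for the $m$ zeros
with $|z_i|<r$, and by $|z_i|$ for the others. This gives, for every $s>0$,
\begin{equation}\label{jensen}
M(s)\ge|c|\,s^m\prod_{|z_i|\ge r}|z_i|=(s/r)^mM(r).
\end{equation}
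Choose $s^2=(m+1)/(N-m+1)$. The ratio \eqref{ratio} is then at least $1$ for $j<m$
and at most $1$ for $j\ge m$, so $w_m(s)$ is the largest of the $w_j(s)$. The
inequality between the geometric and quadratic means, with Parseval's identity
(that is, Landau's inequality), yields
\[
M(s)\le\Big(\sum_j|\alpha_j|^2w_j(s)^2\Big)^{1/2}\le\|\alpha\|\,w_m(s)
=(s/r)^m\|\alpha\|\,w_m .
\]
Comparing with \eqref{jensen} proves the lemma.
\end{proof}

\section{Second key lemma}

We next show that $M(r)$ is unlikely to be much smaller than the weights in any
block of consecutive indices. Theorems \ref{deviation} and \ref{hole} use only the
case $q=1$, in which $C_q=3$.

\begin{lemma}\label{second}
Let $J\subset\{0,\dots,N\}$ consist of $k\ge1$ consecutive integers, and let
$0<q<2$. Then
\[
\E\,M(r)^{-qk}\le\prod_{j\in J}\frac{C_q}{(\sqrt k\,w_j)^q}.
\]
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi i/k}$ and $X_l(\theta)=\psi(re^{i\theta}\omega^l)$ for
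$1\le l\le k$. Each $\log|X_l(\theta)|$ has average $\log M(r)$ over $\theta$. By
convexity of the exponential,
\[
M(r)^{-qk}=\exp\int_0^{2\pi}\log\prod_{l=1}^k|X_l(\theta)|^{-q}\,\frac{d\theta}{2\pi}
\le\int_0^{2\pi}\prod_{l=1}^k|X_l(\theta)|^{-q}\,\frac{d\theta}{2\pi}.
\]
By Tonelli's theorem it is enough to bound $\E\prod_l|X_l|^{-q}$ for a fixed
$\theta$.

Condition on the $\alpha_j$ with $j\notin J$, and write
$\alpha_J=(\alpha_j)_{j\in J}$. Then $X=V\alpha_J+b$, where $b$ is a constant
vector and $V$ is the $k\times k$ matrix $V_{lj}=w_je^{ij\theta}\omega^{lj}$. The
elements of $J$ are distinct modulo $k$, so the columns of $V$ are orthogonal, and
\[
|\det V|=\prod_{j\in J}\sqrt k\,w_j .
\]
Gram--Schmidt applied to the rows gives $V=LU$, with $L$ lower triangular and $U$
unitary. The coordinates of $g=U\alpha_J$ are independent standard complex
Gaussians, and
\[
X_l=L_{ll}\,(g_l+a_l),
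\]
where $a_l$ depends only on $g_1,\dots,g_{l-1}$. Integrate out
$g_k,g_{k-1},\dots,g_1$ in this order, using Proposition \ref{gauss}(ii) each time.
The conditional expectation of $\prod_l|X_l|^{-q}$ is thus at most
\[
C_q^k\prod_l|L_{ll}|^{-q}=C_q^k\,|\det V|^{-q}.
\]
This is the required bound, and it does not depend on the conditioning.
\end{proof}

\section{Main Results}\label{main}

The two lemmas combine as follows. The number $\Xi$ depends only on the direction
of $\alpha$, so it is independent of $\|\alpha\|$. For $0\le m\le N$, Proposition
\ref{gauss}(iii) and Lemma \ref{first} therefore give
\[
\Prob(\Xi=m)\le2\Prob\big(\Xi=m,\ \|\alpha\|\le2\sqrt N\big)
\le2\Prob\big(M(r)\le2\sqrt N\,w_m\big).
\]
Apply Markov's inequality to $M(r)^{-qk}$. For any $J$, $k$ and $q$ as in Lemma
\ref{second}, we obtain
\begin{equation}\label{upper}
\Prob(\Xi=m)\le2\prod_{j\in J}C_q\Big(2\sqrt{\frac Nk}\;\frac{w_m}{w_j}\Big)^q .
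\end{equation}

For a lower bound we use the usual device of making one term dominate the others,
as in \cite{ST,Kr,Zr}. Suppose that
\[
|\alpha_m|>1,\qquad|\alpha_j|\le\frac1N\min\Big(1,\frac{w_m}{w_j}\Big)
\quad\text{for all }j\ne m.
\]
Then $\sum_{j\ne m}|\alpha_j|w_j\le w_m<|\alpha_m|w_m$, and $\Xi=m$ by Rouch\'e's
theorem. By Proposition \ref{gauss}(i),
\begin{equation}\label{lower}
\Prob(\Xi=m)\ge e^{-1}(2N^2)^{-N}\prod_{j\ne m}\min\Big(1,\frac{w_m^2}{w_j^2}\Big)>0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{deviation}]
The event is empty if $\Delta\ge1$, so let $\Delta<1$. Put
$k=\lceil\Delta N/2\rceil$, so that $1\le k\le N$.

Suppose that $0\le m\le(p-\Delta)N$, and take $J=\{m,\dots,m+k-1\}$. All elements
of $J$ are at most $(p-\Delta/2)N$. If $j$ and $j+1$ belong to $J$, then
\eqref{ratio} and $r^2=p/(1-p)$ give
\[
\frac{w_j^2}{w_{j+1}^2}=\frac{j+1}{pN}\cdot\frac{(1-p)N}{N-j}
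\le\frac{p-\Delta/2}{p}\le e^{-\Delta/2}.
\]
Hence $w_m/w_{m+i}\le e^{-\Delta i/4}$ for $0\le i<k$, and
\begin{equation}\label{block}
\prod_{j\in J}\frac{w_m}{w_j}\le e^{-\Delta k(k-1)/8}\le e^{N/8-\Delta^3N^2/32}.
\end{equation}
The numbers $w_j^2$ are proportional to $\binom Njp^j(1-p)^{N-j}$, which is
unchanged under $(j,p)\mapsto(N-j,1-p)$. So \eqref{block} also holds for
$(p+\Delta)N\le m\le N$, with $J=\{m-k+1,\dots,m\}$.

Insert \eqref{block} into \eqref{upper} with $q=1$, use $(N/k)^k\le e^N$, and sum
over the at most $N+1$ values of $m$:
\[
\Prob\big(|\Xi-pN|\ge\Delta N\big)\le2(N+1)\,6^Ne^{N/2}\,e^{N/8-\Delta^3N^2/32}.
\]
Since $2(N+1)\le4^N$ and $24e^{5/8}<e^4$, this proves \eqref{explicit}, and with it
the bound for $N\ge256/\Delta^3$.

Only finitely many $N$ remain. Whenever some $m\in\{0,\dots,N\}$ satisfies
$|m-pN|<\Delta N$, the probability is less than $1$ by \eqref{lower}. A small
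enough $A_{\Delta,r}>0$ therefore covers these $N$ too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hole}]
Theorem \ref{deviation} with $\Delta=p$ gives $\Prob(\Xi=0)\le e^{-p^3N^2/64}$ for
$N\ge256/p^3$. For each of the finitely many smaller $N$ we have
$\Prob(\Xi=0)\le1-\Prob(\Xi=1)<1$ by \eqref{lower}. The upper bound follows.

For the lower bound take $m=0$ in \eqref{lower}. As $w_0=1$,
$w_j^2\le(1+r^2)^N$ and $2N^2\le e^{2N}$,
\[
\Prob(\Xi=0)\ge e^{-1-2N^2}(1+r^2)^{-N^2},
\]
so we may take $c_{2,r}=3+\log(1+r^2)$.
\end{proof}

\section{Generalization to any prescribed number of zeros}\label{general}

When $q$ is close to $2$, the bounds \eqref{upper} and \eqref{lower} nearly agree.
Let
\[
S(m)=\sum_{j=0}^N\log^+\frac{\binom Njr^{2j}}{\binom Nmr^{2m}} .
\]
For $m=0$ this is the sum that governs the hole probability in \cite{Ni}.

\begin{theorem}\label{sharp}
There is an absolute constant $C$ such that for all $r>0$, $N\ge1$ and
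$m\in\{0,\dots,N\}$,
\[
\big|\log\Prob(\Xi=m)+S(m)\big|\le CN\big(\log(2N)+|\log r|\big).
\]
\end{theorem}

\begin{proof}
Inequality \eqref{lower} says that $\log\Prob(\Xi=m)\ge-S(m)-1-N\log(2N^2)$.

For the other direction let $J=\{j:w_j\ge w_m\}$. This set contains $m$, and it
consists of consecutive integers because the ratios \eqref{ratio} decrease with
$j$. Also $\prod_{j\in J}(w_m/w_j)^2=e^{-S(m)}$. Take $q=2-1/N$, so that
$C_q=2N+1$. Then \eqref{upper} gives
\[
\Prob(\Xi=m)\le2\big(4N(2N+1)\big)^{N+1}\exp\Big(-S(m)+\frac{S(m)}{2N}\Big).
\]
The sum $S(m)$ has at most $N$ nonzero terms, each at most $N\log2+2N|\log r|$.
Thus $S(m)/(2N)\le N(\log2+|\log r|)$, which completes the proof.
\end{proof}

To express this as a limit, let $E_r(y)=2y\log r-y\log y-(1-y)\log(1-y)$, extended
continuously to $[0,1]$. Stirling's formula gives
$\log w_j^2=NE_r(j/N)+O(\log(2N))$ uniformly in $j$, so $S(m)/N^2$ is a Riemann sum
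up to an error $o(1)$. Hence, if $r$ is fixed, $N\to\infty$ and $m/N\to x$, then
\[
\frac1{N^2}\log\Prob(\Xi=m)\longrightarrow-\int_0^1\big(E_r(y)-E_r(x)\big)^+\,dy .
\]
For bounded $m$ this recovers Zhu's results \cite[Corollary 0.4 and Theorem
0.6]{Zh}. For the flat Gaussian entire function, the corresponding rates for
deficits and excesses of zeros were found by Ghosh and Nishry \cite{GN} using
potential theory.

\end{document}
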